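# Stochastic Gradient Langevin Dynamics for Dense Exponential Random Graph Models: A Convergence Dichotomy and Exponential Lower Bounds for the Inner Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian computation for exponential random graph models (ERGMs) often relies on a short inner Markov chain started at the observed network. We determine when stochastic gradient Langevin dynamics (SGLD) built on such a chain converges to the true posterior as the network size $N$ grows. We consider dense ERGMs with a fixed list of subgraph statistics, a Gaussian prior, random-scan Gibbs inner chains of at least one sweep, and a polynomially small learning rate of at most $N^{-5}$. For almost every true parameter in the replica symmetric phase, the answer depends only on the vectors that count the edges, two-stars and triangles of each subgraph. If these vectors are linearly independent, SGLD converges to the posterior in 2-Wasserstein distance. If they are dependent, as in every model with four or more parameters, it fails for all inner chains of length up to $e^{cN}$. For Markov graph models with at least three star statistics and a true triangle coefficient in $[-2,2]$, the failure persists up to length $e^{cN^2}$, even for Erdős–Rényi data. The same lower bounds hold in total variation for the double Metropolis–Hastings sampler with proposals scaled to the posterior covariance.

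**MSC2020 subject classifications:** Primary 62F15; secondary 05C80, 65C05.

**Keywords:** inner Markov chain, intractable normalizing constant, metastability, social network, Wasserstein distance.

## 1 Introduction

The exponential random graph model (ERGM) describes a social network through the frequencies of a few small subgraphs. Let $y$ be an undirected network on $N$ actors, and let $n=\binom N2$. Fix pairwise non-isomorphic graphs $H_1,\dots,H_p$ without isolated vertices, called motifs, where $H_1$ is a single edge. The dense ERGM is

$$
P_\theta(y)=\frac{e^{\theta\cdot S(y)}}{Z(\theta)},\qquad S_j(y)=n\,t_{\rm inj}(H_j,y),\tag{1.1}
$$

where $t_{\rm inj}(H,y)$ is the average of $\prod_{e\in H}y_e$ over injective labelings of $H$. Thus $S_1$ is the edge count, and each $S_j$ is a multiple of a subgraph count. The model is a *Markov graph model* (Frank and Strauss, 1986) if every motif is a star or a triangle. The edge counts as a star.

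Since $Z(\theta)$ is intractable, common posterior samplers simulate auxiliary networks by an inner Markov chain started at $y$. They fall into two groups. The first uses these networks in an acceptance ratio, as in the double Metropolis–Hastings (DMH) sampler (Liang, 2010; Caimo and Friel, 2011). The second uses them to estimate $\nabla\log Z(\theta)$, as in noisy Langevin Monte Carlo (Alquier et al., 2016), also called stochastic gradient Langevin dynamics (SGLD).

For both groups, the main question is how long the inner chain must be. The bounds of Alquier et al. (2016) require accurate auxiliary simulation. Zhang and Liang (2024) reached a much stronger conclusion: SGLD converges to the posterior in 2-Wasserstein distance as $N\to\infty$, whatever the length of the inner chain, provided that $p$ grows slowly. They assume that all eigenvalues of the posterior Hessian diverge at a common rate. This assumption is problematic for (1.1), whose Fisher information has rank one to leading order at high temperature (Liu, Liu and Lu, 2026).

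The probability literature points in both directions. Bhamidi, Bresler and Sly (2011) showed that the Gibbs sampler needs $e^{\Omega(N)}$ steps to mix at low temperature. However, Bresler, Nagaraj and Nichani (2022) showed that, for nonnegative interactions and outside a critical set, $O(N^2\log N)$ steps suffice from an Erdős–Rényi graph of the right density. The observed network supplies that density, so one might expect slow mixing to be harmless for inference. Work on contrastive divergence (Jiang et al., 2018; Glaser, Huang and Gretton, 2024) also supports short chains, but it assumes independent replicates and a mixing condition.

In this paper, we settle the question for almost every true parameter in the replica symmetric phase, under the algorithmic conditions of Section 3. Let

$$
c_j=(\#\text{edges},\ \#\text{two-stars},\ \#\text{triangles of }H_j)\in\mathbb R^3 .
$$

If $c_1,\dots,c_p$ are linearly independent, one sweep suffices. Otherwise $e^{cN}$ steps do not suffice. For a large class of Markov graph models, $e^{cN^2}$ steps do not suffice either. Up to the constant $c$, this is the cost of summing over all networks. The failure occurs in a correctly specified model with a strongly log-concave posterior, and even when the observed edges are independent.

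The reason is that the posterior spreads along a ridge, which ends where networks of a different kind begin to dominate $Z(\theta)$. An inner chain started at $y$ does not find those networks, so the sampler passes through the end of the ridge. The special role of edges, two-stars and triangles appears in earlier work on estimation in the two-star model (Mukherjee and Xu, 2023) and on finite-size corrections (Miao and Zhao, 2026). Those papers do not study posterior samplers.

Section 2 describes the algorithms. Section 3 states the main results. Section 4 computes the limit of SGLD in an example. Section 5 concludes, and Appendix A contains the proofs.

## 2 Posterior Sampling with an Inner Markov Chain

### 2.1 The SGLD Algorithm

Let $\pi$ be the prior and $\pi_N^*$ the posterior. SGLD iterates

$$
\theta^{(t+1)}=\theta^{(t)}+\frac\epsilon2\mathbf D\Big\{S(y)-\frac1m\sum_{i=1}^mS(Y_{k_i})+\nabla\log\pi(\theta^{(t)})\Big\}+\mathcal N(0,\epsilon\mathbf D),\tag{2.1}
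$$

where $(Y_k)$ is a fresh inner chain at the parameter $\theta^{(t)}$.

### 2.2 The Inner Markov Chain and the DMH Sampler

The inner chain starts at $Y_0=y$. Each step resamples a uniformly chosen dyad from its conditional distribution under $P_\theta$. A sweep is $n$ steps.

DMH proposes $\theta'$ from a symmetric kernel, runs the inner chain at $\theta'$ for $k$ steps, and accepts with probability

$$
\min\Big\{1,\ \frac{\pi(\theta')}{\pi(\theta)}e^{(\theta'-\theta)\cdot(S(y)-S(Y_k))}\Big\}.
$$

## 3 Convergence Analysis

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Write $t(H,W)$ for its homomorphism densities, and put

$$
\mathcal F_\theta(W)=\sum_j\theta_jt(H_j,W)-\iint\{W\log W+(1-W)\log(1-W)\}.
$$

Chatterjee and Diaconis (2013, Theorems 3.1 and 3.2) proved that $n^{-1}\log Z(\theta)\to\max\mathcal F_\theta$. They also proved that the network lies within any fixed cut distance of the maximizers, except with probability $e^{-\Omega(N^2)}$. The parameter $\theta$ is *replica symmetric* if some maximizer is constant.

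We assume the following conditions.

**(C.1)** The data are drawn from $P_{\theta_0}$, where $\theta_0$ is *regular*: for some $q\in(0,1)$ and $c>0$, every graphon satisfies $\mathcal F_{\theta_0}(W)\le\mathcal F_{\theta_0}(q)-c\|W-q\|_2^2$.

**(C.2)** The prior is a fixed nondegenerate Gaussian, $\mathbf D$ is a fixed positive definite matrix, and $N^{-A}\le\epsilon\le N^{-5}$ for a constant $A$.

**(C.3)** The sampling times are deterministic, with $n\le k_1\le\dots\le k_m\le T_N$. They and $m$ may depend on $N$.

Condition (C.1) places no restriction on mixing or on the signs of the coefficients. It holds at every Erdős–Rényi parameter $(\operatorname{logit}q,0,\dots,0)$.

For each large $N$, (2.1) is a contracting Gaussian autoregression with a bounded perturbation. The standard drift and minorization criterion therefore shows that the law of $\theta^{(t)}$ converges in $W_2$ to a unique invariant law $\nu_N$, from any initial point.

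Let $e_j$ be the number of edges of $H_j$. The *ridge* is $\theta_0+\mathcal R$, where

$$
\mathcal R=\Big\{v\in\mathbb R^p:\sum_jv_jq^{e_j}c_j=0\Big\}.
$$

Call a ridge point $\theta^*$ *metastable* if the scalar function $w\mapsto\mathcal F_{\theta^*}(w)$ has negative second derivative at $q$, but the constant graphon $q$ does not maximize $\mathcal F_{\theta^*}$.

**Proposition 3.1.** *Lebesgue-almost every replica symmetric parameter is regular. If $c_1,\dots,c_p$ are linearly dependent, then the ridge contains a metastable point*

- *for almost every regular $\theta_0$;*
- *for every Erdős–Rényi parameter, with at most one exception;*
- *for every regular $\theta_0$ in a Markov graph model.*

Let $d_P$ denote the Lévy–Prokhorov distance. We say that $X_N$ is *bounded away from zero in probability* if $1/X_N=O_P(1)$. Probabilities in this phrase refer to the data.

**Theorem 3.1.** *Assume (C.1)–(C.3).*

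*(i) If $c_1,\dots,c_p$ are linearly independent, then $W_2(\nu_N,\pi_N^*)\to0$ in probability, for any $T_N$.*

*(ii) Suppose that the ridge contains a metastable point. There are $c_0>0$ and a fixed ball $U$ such that, if $T_N\le e^{c_0N}$, then:*

- *$\pi_N^*(U)\le e^{-c_0N^2}$ with probability tending to one;*
- *if $\theta^{(0)}\sim\pi_N^*$, then $\mathbb P(\theta^{(\lceil1/\epsilon\rceil)}\in U\mid y)$ is bounded away from zero in probability;*
- *$d_P(\nu_N,\pi_N^*)$ is bounded away from zero in probability, and hence so are the 2-Wasserstein and total variation distances.*

*(iii) Consider a Markov graph model with at least three stars, in which the triangle is absent or has true coefficient in $[-2,2]$. Then the conclusions of (ii) hold for all $T_N\le e^{c_0N^2}$.*

**Theorem 3.2.** *Assume (C.1), a fixed nondegenerate Gaussian prior, and the hypothesis on the model in Theorem 3.1(ii) or (iii). Run DMH with Gaussian random-walk proposals whose covariance is a fixed positive multiple of the posterior covariance. Let the inner chain have deterministic length at most $e^{c_0N}$ or $e^{c_0N^2}$, respectively. Then the probability that one step from $\pi_N^*$ lands in $U$ is bounded away from zero in probability. So is the total variation distance from $\pi_N^*$ to any invariant law of DMH.*

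**Remark 3.1.** Since $c_j\in\mathbb R^3$, every model with $p\ge4$ is in the dependent case. So is the model with edges, two-stars and three-stars. The model with edges, two-stars and triangles is in the independent case. In part (i), both laws shrink to $\theta_0$, and we make no claim about their relative widths.

**Remark 3.2.** In the dependent case, Lemma A.6 shows that the posterior variance along the ridge stays of order one. Thus the curvature assumption of Zhang and Liang (2024) fails there, and part (ii) shows that their conclusion fails with it.

## 4 An Example: Markov Graph Models with Erdős–Rényi Data

Let the motifs be the $k$-stars for $1\le k\le K$, where $K\ge3$, and possibly the triangle. Let $\theta_0=(\operatorname{logit}q,0,\dots,0)$ and $\sigma^2=q(1-q)$. With $\theta_k$ the coefficient of the $k$-star, put

$$
a_3(\theta)=3\sigma^3\sum_{k=3}^K\binom k3q^{k-3}\theta_k,\qquad
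\xi_N=N^2t_{\rm inj}\Big(K_{1,3},\frac{y-q}\sigma\Big),\qquad
w_N=\frac1m\sum_i(1-e^{-3k_i/n}).
$$

**Theorem 4.1.** *In this setting, assume (C.2) and (C.3), with $\mathbf D$ the identity, $\log T_N=o(N)$ and $\theta^{(0)}=\theta_0$. Let $\Theta_s$ be the Langevin diffusion on the ridge, with unit diffusion coefficient and started at $\theta_0$, whose invariant density is proportional to*

$$
\pi(\theta)\exp\{-w_N(a_3(\theta)-\xi_N)^2/12\}.\tag{4.1}
$$

*For each fixed $s>0$, there is a coupling under which $\theta^{(\lfloor s/\epsilon\rfloor)}-\Theta_s\to0$ in probability.*

The density (4.1) is Gaussian on the whole ridge. Take $K=3$ and $q=1/2$. At a ridge point with $|a_3|>3\log2$, the empty or the complete graphon has a larger value of $\mathcal F_\theta$ than $q$ does. The likelihood there is therefore $e^{-\Omega(N^2)}$ times that of $\theta_0$. As the prior becomes diffuse, the law of $a_3$ under (4.1) tends to $\mathcal N(\xi_N,6/w_N)$, which gives these parameters probability at least

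$$
2\{1-\Phi(3\log2/\sqrt6)\}>0.39 .
$$

When $K=3$, the ridge is a line along which the edge coefficient varies. Both $\nu_N$ and $\pi_N^*$ concentrate near this line, by Lemmas A.6 and A.7. The failure in Theorem 3.1 is then visible in the edge coefficient alone, so it remains if the statistics are written as raw counts.

## 5 Conclusion

Under (C.1)–(C.3), and for almost every regular parameter, a rank condition on the motifs decides whether SGLD with a subexponential inner chain converges to the posterior. When the condition fails, the sampler visits parameters that the data rule out, even if it starts from an exact posterior draw.

Our proofs do not cover sparse networks, nodal covariates, systematic-scan or tie-no-tie updates, larger learning rates, or preconditioners that depend on $N$. These are natural cases to study next.

## Appendix A: Proofs

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line.

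### A.1 Centered Statistics and Proof of Proposition 3.1

Put $x_e=(y_e-q)/\sigma$ and $\tau_F=t_{\rm inj}(F,x)$, as in the orthogonal decomposition of Janson (1994). Graphs have no isolated vertices, $v(F)$ is the number of vertices, and $\tau_\emptyset=1$. Write $\wedge$, $\triangle$ and $2K_2$ for the two-star, the triangle and two disjoint edges.

Substituting $y=q+\sigma x$ gives

$$
v\cdot S=\text{const}+n\Big\{h(v)\tau_{K_2}+\sum_F\frac{2a_F(v)}{\operatorname{aut}F}\tau_F\Big\},\tag{A.1}
$$

where $F$ ranges over finitely many graphs with at least two edges, and $h$ and the $a_F$ are linear. Write

$$
\alpha=a_\wedge,\qquad\gamma=a_\triangle,\qquad\beta=a_{2K_2},\qquad\chi=1-2\alpha-\beta/2 .
$$

Up to positive factors, $h(v),\alpha(v),\gamma(v)$ are the coordinates of $\sum_jv_jq^{e_j}c_j$. Hence $\mathcal R=\{h=\alpha=\gamma=0\}$.

Let $E_q$ denote expectation for the Erdős–Rényi law. By the first-order condition for $q$, the density of $P_\theta$ with respect to this law is proportional to $e^{\mathcal H}$, where

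$$
\mathcal H=n\Big\{h\tau_{K_2}+\sum_F\frac{2a_F}{\operatorname{aut}F}\tau_F\Big\},\qquad h=h(\theta-\theta_0),\quad a=a(\theta).
$$

Let $I(d)$ be the relative entropy of Bernoulli$(q+\sigma d)$ from Bernoulli$(q)$. Then $2\sigma^2d^2\le I(d)\le Cd^2$. For $V=(W-q)/\sigma$, define

$$
Q_a(V)=\sum_F\frac{2a_F}{\operatorname{aut}F}t(F,V),\qquad s_a(d)=\sum_{k\ge2}a_{K_{1,k}}\frac{d^k}{k!}.
$$

When $h=0$, we have $\mathcal F_\theta(W)-\mathcal F_\theta(q)=Q_a(V)-\iint I(V)$, and the scalar second derivative at $q$ is $-\chi/\sigma^2$.

Regularity is equivalent to $Q_a\le(1-\eta)\iint I$ for some $\eta>0$. Test this on small constants, and on kernels equal to $d$ on the pairs meeting a set of vanishing measure and to zero elsewhere. This gives

$$
\chi\ge\eta,\qquad s_a\le(1-\eta)I,\qquad\text{and in particular }\alpha\le1-\eta.\tag{A.2}
$$

*Proof of Proposition 3.1.* Use the coordinates $q$ and $\tilde\theta_j=\theta_jq^{e_j}$, $j\ge2$. The first-order condition determines $\theta_1$ smoothly, so null sets in these coordinates give null sets of parameters.

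For fixed $q$, the set of $\tilde\theta$ for which $q$ is a maximizer is closed and convex. At an interior point, $(1+\eta)\tilde\theta$ also belongs to the set for some $\eta>0$, which gives regularity. The boundary is null, and Fubini's theorem proves the first claim.

Now let $0\ne v\in\mathcal R$. The functions $1,t(H_1,\cdot),\dots,t(H_p,\cdot)$ are linearly independent (Lovász, 2012, Corollary 5.45). Hence $q$ fails to be a maximizer somewhere on the line $\theta_0+\mathbb Rv$. If $\beta$ vanishes on $\mathcal R$, then $\chi$ is constant on the ridge, and such a point is metastable. This covers Markov graph models, where $\beta\equiv0$.

Otherwise choose $v\in\mathcal R$ with $\beta(v)\ne0$ and with $\tilde v$ independent of $q$. Suppose that there is no metastable point. By continuity, $q$ is then a maximizer at the point of the line where $\chi=0$. The scalar second and third derivatives both vanish there. Put $\ell_k(\tilde\theta)=\sum_jk!\binom{e_j}k\tilde\theta_j$ and $\varrho=\ell_3(\tilde v)/\ell_2(\tilde v)$. Eliminating the position on the line gives

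$$
\ell_3(\tilde\theta_0)-\varrho\,\ell_2(\tilde\theta_0)=\frac{q(2q-1)}{(1-q)^2}-\frac{\varrho q}{1-q}.
$$

For each $\tilde\theta_0$ this has finitely many solutions $q\in(0,1)$, and for $\tilde\theta_0=0$ it has at most one. ∎

### A.2 The Metastable Basin

Fix $\eta>0$ and a closed interval $J\subset[-q/\sigma,(1-q)/\sigma]$ with $0$ in its interior. Call $J$ *full* if it is the whole range. Call $(h,a)$ *admissible* if

$$
|h|\le N^{-1/2},\qquad|a|\le1/\eta,\qquad\chi\ge\eta,\qquad s_a\le(1-\eta)I\ \text{ on }J.
$$

All estimates below are uniform over admissible parameters. Put $\varkappa=|h|+1/N$.

**Lemma A.1.** *There are $\delta,c>0$ such that $\iint I(V)-Q_a(V)\ge c\|V\|_2^2$ whenever the cut norm satisfies $\|V\|_\square\le\delta$ and the degree function $d(i)=\int V(i,j)\,dj$ takes values in $J$.*

*Proof.* A graph other than a star or $2K_2$ contains a triangle, a path with three edges, $\wedge\sqcup K_2$, or $3K_2$. Each of these has density at most $\|V\|_2^3$ in $|V|$. For such a graph,

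$$
|t(F,V)|\le C\min(\|V\|_2^3,\|V\|_\square)\le C\delta^{1/3}\|V\|_2^2 .
$$

With $\bar d=\int d$, it therefore suffices to prove

$$
\iint I(V)\ge2\int s_a(d)+\beta\bar d^{\,2}/4\tag{A.3}
$$

for every admissible class, and then apply (A.3) to $(1+\eta')a$ with $\eta'$ small.

Let $\Lambda(\phi)=\log E_qe^{\phi x_e}$, and let $f$ be $I'$ truncated at a large level. Then $f(d)=d+O(d^2)$. The function $\tilde I(d)=df(d)-\Lambda(f(d))$ equals $I$ near zero and is at least $(1-\eta/2)I$ everywhere.

Use $I(V)\ge\phi V-\Lambda(\phi)$ with $\phi(i,j)=f(d(i))+f(d(j))-\bar d$. For three bounded arguments, $\Lambda$ of their sum equals the sum of the three values of $\Lambda$, plus the pairwise products, plus an error bounded by mixed cubic terms. Integration gives

$$
\iint I(V)\ge2\int\tilde I(d)-\bar d^{\,2}/2-C\|d\|_2^3 .
$$

For small $c'>0$, the function $\tilde I(d)-s_a(d)-c'd^2$ is convex near zero and at least $cd^2$ on $J$. Its tangent at the small number $\bar d$ therefore lies below it on $J$. Integrating this tangent inequality shows that the left side of (A.3) exceeds the right side by at least

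$$
2c'\|d\|_2^2+(\chi/2-2c')\bar d^{\,2}-C\|d\|_2^3 .
$$

This is nonnegative, since $\|d\|_2^2\le C\delta$. ∎

For a set $\Gamma$ of actors, put $d_\Gamma=N^{-1}\sum_{j\notin\Gamma}\prod_{i\in\Gamma}x_{ij}$, and write $d_i=d_{\{i\}}$. Let $\omega(x)=\max_{1\le|\Gamma|\le k_0}|d_\Gamma|$, where $k_0$ is a large constant fixed in Lemma A.3. Let $\omega_2$ be the same maximum restricted to $|\Gamma|\ge2$. Define the basin

$$
B=\{x:\|x\|_\square\le\delta,\ d_i\in J\text{ for all }i\}.
$$

Let $\partial B$ consist of its states with a neighbor outside $B$. Let $\mu$ be the model with parameters $(h,a)$, conditioned on $B$.

For a multilinear function $f$, let $\partial_ef$ be the coefficient of $x_e$. Under the unconditioned model, the conditional mean of $x_e$ is $\psi_e=\psi(\varphi_e)$, where $\varphi_e=\partial_e\mathcal H$ and $\psi(\phi)=\Lambda'(\phi)=\phi+O(\phi^2)$.

The field $\varphi_{ij}$ is $h$ plus a linear combination of *pieces*. A piece is obtained from a graph $F$ by pinning one edge to $ij$, deleting that edge, and averaging the remaining product over distinct labels for the other vertices, which we call free. A piece with at least two edges has either a free vertex of degree at least two, or two nonadjacent free leaves. Averaging over those vertices first gives

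$$
\varphi_{ij}=h+\alpha(d_i+d_j)+\tfrac\beta2\tau_{K_2}+O(\omega_2+\omega^2+1/N).\tag{A.4}
$$

**Lemma A.2.** *We have $\mu(\partial B)\le e^{-cN}$, and $\mu(\partial B)\le e^{-cN^2}$ if $J$ is full. Moreover, $\mu(\omega>\zeta)\le N^Ce^{-cN\zeta^2}$ for $0<\zeta\le1$.*

*Proof.* The second step follows the cavity idea of Bresler, Nagaraj and Nichani (2022). The third uses the concentration argument of Chatterjee (2007).

*Step 1.* The large deviation upper bound of Chatterjee and Varadhan (2011) gives

$$
\limsup n^{-1}\log E_q[e^{nQ};\mathcal S]\le\sup_{\mathcal S}\Big(Q-\iint I\Big)
$$

for $Q$ continuous and $\mathcal S$ closed in the cut metric. The constraints defining $B$ are closed. Also $E_q[e^{\mathcal H};B]\ge e^{-o(N^2)}$, because a typical Erdős–Rényi graph lies in $B$ and has $\mathcal H=o(N^2)$. Lemma A.1 therefore gives $\mu(\|x\|_\square\ge\zeta)\le e^{-c(\zeta)N^2}$ for fixed $\zeta>0$. Uniformity follows from a finite cover of the parameter set. This proves the boundary estimate for full $J$.

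*Step 2.* Fix $\Gamma$, and condition on the network $x'$ on the other actors. Suppose that $\|x'\|_\square\le\zeta$, with $\zeta$ small and fixed. Copies meeting $\Gamma$ twice contribute $O(1)$ to $\mathcal H$. Copies meeting it once contribute $O(\zeta N)$, unless they are stars centered in $\Gamma$. Thus

$$
\mathcal H=\text{(a function of }x')+N\sum_{i\in\Gamma}s_a(d_i)+O(\zeta N).
$$

Only $O(\zeta N)$ other actors have degree near an endpoint of $J$. Fix their dyads to $\Gamma$ as in some state of $B$ extending $x'$, and take the other dyads to be typical. This shows that $E_q[e^{N\sum s_a(d_i)};B\mid x']\ge e^{-C\zeta N}$.

Binomial estimates give $E_qe^{N\sum I(d_i)}\le N^C$. Since $s_a\le(1-\eta)I$ on $J$, the inequalities of Hölder and Hoeffding yield

$$
\mu(|d_\Gamma|>\iota\mid x')\le N^Ce^{C\zeta N-c\eta\iota^2N}.
$$

Taking $\zeta\ll\iota^2$ proves $\mu(\omega>\iota)\le e^{-c(\iota)N}$ for every fixed $\iota>0$. With Step 1, this bounds $\mu(\partial B)$.

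*Step 3.* Let $f=N^{-1}\sum_jw_j(x_{ij}-\psi_{ij})$, with the $w_j$ bounded. Suppose that flipping any dyad changes $f$ by $O(1/N)$, and that flipping $ij$ changes $w_j$ by $O(1/N)$. Conditioning on all dyads except $ij$ gives, for $|\lambda|\le N$,

$$
|E_\mu fe^{\lambda f}|\le C\frac{1+|\lambda|}NE_\mu e^{\lambda f}+Ce^{C|\lambda|}\mu(\partial B).
$$

Hence $E_\mu e^{\lambda f}\le Ce^{C\lambda^2/N}$ for $|\lambda|\le cN$, and $\mu(|f|>\zeta)\le Ce^{-cN\zeta^2}$ for all $\zeta\in(0,1]$.

Use this once to replace $x_{ij}$ by $\psi_{ij}$ in $d_i$. Use it twice to replace two factors in $d_\Gamma$ when $|\Gamma|\ge2$. Outside an event of probability $N^Ce^{-cN\zeta^2}$, (A.4) then gives

$$
\omega_2=O(\zeta+\varkappa+\omega^2),\qquad(1-\alpha)d_i=(\alpha+\beta/2)\tau_{K_2}+O(\zeta+\varkappa+\omega^2).
$$

Averaging over $i$ bounds $\chi\tau_{K_2}$, and so $\omega\le C(\zeta+\varkappa+\omega^2)$. By Step 2 we may assume $C\omega\le1/2$. Since $\varkappa\le2N^{-1/2}$, the result follows. ∎

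### A.3 The Mean Gradient

The inner chain has kernel $K_\theta=\mathrm{Id}+L/n$, where $Lf=\sum_e(\psi_e-x_e)\partial_ef$. Give an edge of $F$ the weight $1$, $1-\alpha$ or $\chi$ according as it has zero, one or two leaf endpoints. Let $\lambda_F\ge c$ be the total weight.

**Lemma A.3.** *If $\omega(x)\le N^{-1/25}$, then for every nonempty $F$,*

$$
L\tau_F=-\lambda_F\tau_F+r_F+\sum_{F'}b_{F'}\tau_{F'}+\varkappa\sum_{F''\ne\emptyset}b'_{F''}\tau_{F''}+O(\varkappa^2).\tag{A.5}
$$

*The sums are finite, and their coefficients are bounded and independent of $x$. The constants are*

$$
r_{K_2}=h+O(1/N),\quad r_\wedge=2\alpha/N,\quad r_\triangle=3\gamma/N,\quad r_F=0\ \text{ if }v(F)\ge4.
$$

*Each graph $F'$, called a child of $F$, has more vertices than $F$. Every descendant $G$ of $F$ with sufficiently many vertices satisfies $|\tau_G|\le N^{-3}$.*

*Proof.* The function $L\tau_F$ is the sum, over edges $e$ of $F$, of the average of $(\psi(\varphi_e)-x_e)\prod_{e'\in F-e}x_{e'}$. Replace $\psi$ by its Taylor polynomial of degree 75, with error $O(N^{-3})$. Multiply out the pieces. Sort the labelings according to which free vertices coincide with each other or with vertices of $F$. Reduce repeated edges by $x_e^2=1+(1-2q)x_e/\sigma$.

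This gives finitely many terms $b\,\tau_G$. Define the *cost* of a term as the number of factors $h$ plus the number of free vertices lost through coincidences. Then $b=O(\varkappa^{\rm cost})$. Every edge that occurs exactly once before the reduction belongs to $G$.

Write $e=12$. At cost zero, $G$ is $F-e$ with pieces attached on new vertices. It has more vertices than $F$, with two exceptions:

- a leaf endpoint of $e$ is replaced by a new leaf, with coefficient $\alpha$;
- an isolated edge $e$ is replaced by a new isolated edge, with coefficient $\beta/2$.

In both cases $G\cong F$, which accounts for $\lambda_F$. Corrections of order $1/N$ to the coefficients go into the second sum.

At cost one, we need only identify the terms with $G=\emptyset$. If $F=K_2$, they total $h+O(1/N)$. Otherwise all edges of $F-e$ must be repeated, and no new vertex may remain. There is then one piece, with one free vertex, and it coincides with $F-e$. So $F$ is $\wedge$ or $\triangle$, and each edge contributes $\alpha/N$ or $\gamma/N$, up to $O(N^{-2})$. This proves (A.5).

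Passing to a child adds at most $A_0$ edges, where $A_0$ does not depend on $F$. A large descendant $G$ thus has at most $(A_0+1)v(G)$ edges. Take $k_0\ge4(A_0+1)$, and at least as large as the number of vertices of every graph in $\mathcal H$. Then $G$ has an independent set of size $l\ge v(G)/(2k_0+2)$ whose degrees lie in $[1,k_0]$.

Average over the labels of this set first, using inclusion–exclusion for distinctness. A vertex in no coincidence contributes $O(\omega+1/N)$. A block of $j\ge2$ coinciding vertices contributes $O(N^{1-j})$. Hence $|\tau_G|\le C(\omega+N^{-1/2})^l$. ∎

**Lemma A.4.** *We have $E_\mu\tau_{K_2}=h/\chi+O(1/N)$, and $E_\mu\tau_F=r_F/\lambda_F+O(\varkappa^2)$ for $v(F)\ge3$. If $h=O(1/N)$, each of the standardized densities*

$$
N\tau_{K_2},\qquad N^{3/2}\Big(\tau_\wedge-\frac{\alpha}{(1-\alpha)N}\Big),\qquad N^{3/2}\Big(\tau_\triangle-\frac\gamma N\Big),\qquad N^2\tau_F\ \ (v(F)\ge4)
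$$

*has exponential tails under $\mu$, uniformly in $N$.*

*Proof.* By Lemma A.2, $E_\mu L\tau_F$ and $\mu(\omega>N^{-1/25})$ are smaller than any power of $1/N$. Take expectations in (A.5). Downward induction on the number of vertices, starting from large descendants, gives $E_\mu\tau_F=O(\varkappa)$ for all nonempty $F$. The second sum in (A.5) is then $O(\varkappa^2)$ in mean. A second downward induction gives $E_\mu\tau_F=O(\varkappa^2)$ for $v(F)\ge4$. The equations for $\wedge$, $\triangle$ and $K_2$ give the remaining means.

Let $X$ be a standardized density. For small fixed $|\iota|$, tilting $\mu$ by $e^{\iota X}$ perturbs one parameter, after adding the relevant graph to $\mathcal H$ if needed. Admissibility and Lemma A.1 persist with the same $B$ and smaller constants, because $|t(F,V)|\le C\|V\|_2^2$ when $F$ has at least two edges. The mean estimates show that the tilted mean of $X$ is bounded. By convexity, $\log E_\mu e^{\iota X}$ is at most $\iota$ times this mean. ∎

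By (A.2), $\theta_0$ is admissible with $J$ full, and for this $J$ we have $P_{\theta_0}(B^c)\le e^{-cN^2}$. The tail bounds of Lemmas A.2 and A.4 therefore apply to the data.

Let $\mathcal G_M$ be the event that $y$ lies in the basins under consideration and that the finitely many standardized densities used below are at most $M$ in absolute value. Its probability is arbitrarily close to one for large $M$. Constants on $\mathcal G_M$ may depend on $M$, but $c_0$ will not.

By a linear change of variables, assume that $\mathbf D$ is the identity. Decompose $u=\theta-\theta_0$ orthogonally as $u_1+u_2+u_3$, where $u_3\in\mathcal R$ and $u_2+u_3\in\ker h$. Use the local coordinates

$$
z=(z_1,z_2,z_3)=(Nu_1,\ \sqrt N u_2,\ u_3).
$$

Then $|h(u)|\asymp|u_1|$ and $|\alpha(u_2)|+|\gamma(u_2)|\asymp|u_2|$. The *core* is the set $\mathcal C=\{|z_1|,|z_2|\le N^{9/20}\}$.

Let $\mathcal A\subset\mathcal R$ be compact, with all points of $\theta_0+\mathcal A$ admissible for a common $J$ and $\eta$. After halving $\eta$, so are all points of

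$$
\mathcal C'=\{|z_1|,|z_2|\le2N^{9/20},\ z_3\in\mathcal A\}.
$$

Write $\mu_\theta=P_\theta(\cdot\mid B)$, and define

$$
g=S(y)-\frac1m\sum_iK_\theta^{k_i}S(y),\qquad\bar g=S(y)-E_{\mu_\theta}S .
$$

A subscript 3 denotes projection onto $\mathcal R$.

**Lemma A.5.** *Let $T_N\le e^{c_0N}$, or $T_N\le e^{c_0N^2}$ if $J$ is full, with $c_0$ small. For $y\in\mathcal G_M$ and $\theta\in\mathcal C'$,*

$$
\begin{aligned}
u_1\cdot g&\le-c|z_1|^2+C|z_1|+R,\\
u_2\cdot g&\le-c|z_2|^2+C|z_2|(1+|z_1|^2/\sqrt N)+R,\\
|g_3|&\le C(1+|z_1|^2)+R,
\end{aligned}\tag{A.6}
$$

*where $0\le R(\theta,y)\le CN^2$ and $E_{\theta_0}[R;\mathcal G_M]\le e^{-\sqrt N}$. The same bounds hold for $\bar g$ with $R=0$, and $|u\cdot\bar g|\le C(1+|z|^2)$.*

*Proof.* Let $\Delta_F=\tau_F(y)-E_{\mu_\theta}\tau_F$. Lemma A.4 gives

$$
\begin{gathered}
\Delta_{K_2}=-w_1h(u)+O(1/N),\qquad\Delta_F=O(\varkappa^2)\quad(v(F)\ge4),\\
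\Delta_\wedge=-\frac{w_2\alpha(u)}N+O(N^{-3/2}+\varkappa^2),\qquad
\Delta_\triangle=-\frac{w_3\gamma(u)}N+O(N^{-3/2}+\varkappa^2),
\end{gathered}\tag{A.7}
$$

with $w_i\in[c,C]$. Substitution in (A.1) proves the claims for $\bar g$.

Jensen's inequality gives, on $\mathcal G_M$,

$$
P_{\theta_0}(y)/\mu_\theta(y)\le e^{-u\cdot\bar g}\le e^{C(1+|z|^2)}.
$$

If the inner chain starts from $\mu_\theta$ and is killed on leaving $B$, its law at every time is dominated by $\mu_\theta$. Hence, for any set $E$ and any $k\le T_N$,

$$
\mathbb P(y\in\mathcal G_M,\ Y_k\in E)\le e^{C(1+|z|^2)}\{\mu_\theta(E)+T_N\,\mu_\theta(\partial B)\}.\tag{A.8}
$$

Take $E=\{\omega>N^{-1/25}\}$. Since $|z|^2\le CN^{0.9}$, Lemma A.2 bounds the right side by $e^{-cN^{0.92}}$.

Now put $m_F(k)=K_\theta^k\tau_F(y)$. Then

$$
m_F(k+1)=(1-\lambda_F/n)\,m_F(k)+f_F(k)/n,
$$

where $f_F(k)$ is the conditional mean of the remaining terms of (A.5), with an extra error $O(\mathbb P(Y_k\in E\mid y))$. Thus $m_F(k)$ is a convex combination of $\tau_F(y)$, with weight $(1-\lambda_F/n)^k$, and of the earlier values $f_F/\lambda_F$. In particular, errors do not accumulate with $k$.

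The two inductions of Lemma A.4 now apply, because the initial values have the required orders on $\mathcal G_M$. For $k\ge n$, the weight of the initial value is at most $e^{-\lambda_F}<1$. So (A.7) also holds for $\tau_F(y)-m_F(k)$. The extra errors are bounded by constant multiples of averages of $\mathbb P(Y_{k'}\in E\mid y)$, with weights independent of $y$. Collecting them in $R$ and using (A.8) proves (A.6). ∎

### A.4 Locating the Posterior and the Invariant Law

**Lemma A.6.** *There is $r>0$ such that, on $\mathcal G_M$, the posterior density of $z$ lies between $c\,\mathbf 1\{|z|\le r\}$ and $Ce^{-c|z|}$.*

*Proof.* Take $J$ full and $\mathcal A=\{|z_3|\le r\}$. For small $r$ and $|u|\le2r$,

$$
P_\theta(B^c)\le e^{CrN^2}P_{\theta_0}(B^c)\le e^{-cN^2}.
$$

So $\bar g$ is the gradient in $\theta$ of $\ell=\log\{P_\theta(y)/P_{\theta_0}(y)\}$, up to an exponentially small error. By concavity, $\ell\ge u\cdot\bar g-o(1)\ge-C$ for $|z|\le r$.

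Write $z'=(z_1,z_2)$. Integrate (A.6), first along $z_3$ and then along $z'$. This gives

$$
\ell\le C-c|z'|^2\le C'-|z'|\quad\text{on the box }|z'|\le N^{1/4},\ |z_3|\le r.
$$

Outside the box, use $\ell(z)\le s\,\ell(z/s)$ with $s=\max(|z_3|/r,|z'|/N^{1/4})$. Thus $\ell\le C+C|z_3|-|z'|/2$ everywhere. The prior density is at most $Ce^{-c|z_3|^2}$ and is bounded below near $\theta_0$. Normalizing proves the lemma. ∎

**Lemma A.7.** *Let $y\sim P_{\theta_0}$ and $\theta\mid y\sim\nu_N$. For any $T_N$, we have $\mathbb E|u|^4\le C\log^4N$ and $\mathbb P(\theta\notin\mathcal C)\le N^{-c}$.*

*Proof.* *Step 1.* Fix $\theta$, let $f=u\cdot S$, and put $\Delta_k=f(Y_k)-f(y)$. With $\phi=(P_{\theta_0}/P_\theta)^{1/2}$, reversibility gives

$$
\mathbb Ee^{-\Delta_k}=1,\qquad\mathbb Ee^{-\Delta_k/2}=\langle\phi,K_\theta^k\phi\rangle_{L^2(P_\theta)}.\tag{A.9}
$$

The first identity is a form of the equality of Jarzynski (1997). The second expression decreases in $k$, because $K_\theta$ is an average of orthogonal projections.

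*Step 2.* Put $\iota=1/100$. We claim that

$$
\mathbb Ee^{-\Delta_k/2}\le e^{-cN^\iota}\quad\text{if }k\ge n,\ |u|\le N^\iota,\ \theta\notin\mathcal C.\tag{A.10}
$$

By Step 1, it suffices to prove the bound for $k=\lceil N^{6/5}\rceil$. Outside an event of probability $e^{-cN^\iota}$, the following hold:

- $\omega(y)\le N^{-1/2+\iota}$;
- the standardized densities of $y$ needed below are at most $N^\iota$ in absolute value;
- each actor is involved in at most $CN^{1/5}$ of the $k$ updates.

Let $\rho^2=n^{-1}\sum_e(\partial_ef(y))^2$, and expand products of pieces as in Lemma A.3. The part of $\partial_ef$ with at least two free vertices has mean square $O(N^{-2+3\iota})$. Indeed, its terms of cost zero have at least four vertices, and its terms of cost one are nonempty. The remaining part has mean square

$$
(1+o(1))\Big\{h(u)^2+\frac1N\Big(\frac{2\alpha(u)^2}{1-\alpha(\theta_0)}+\gamma(u)^2\Big)\Big\}.
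$$

Therefore $\rho\ge c(|z_1|+|z_2|)/N\ge cN^{-11/20}$.

Let $L_0$ be the generator at $\theta_0$. By (A.5),

$$
n^{-1}|L_0f(y)|\le C|h(u)|N^{-1+\iota}+CN^{-3/2+2\iota}=o(\rho^2N^{-\iota}).
$$

For bounded $\varphi$, we have $s\{\psi(\varphi+s)-\psi(\varphi)\}\ge cs^2/(1+|s|)$. Taking $s=\partial_ef$ gives $n^{-1}Lf(y)\ge c\rho^2N^{-\iota}$.

This bound persists during the $k$ updates. To see this, write $Lf=\sum_e\psi_e\partial_ef-\tilde f$, where $\tilde f=\sum_ex_e\partial_ef$ is obtained from (A.1) by multiplying each term by its number of edges. Along the path, $\psi_e$, $\partial_ef$ and $\partial_e\tilde f$ are bounded by

$$
b=C(|h(u)|+N^{-1/2+2\iota})\le C\rho N^{0.07}.
$$

The first two change by $O(N^{-4/5+\iota})$, and $\tilde f$ changes by $O(kb)$. So $n^{-1}Lf$ changes by $O(bN^{-4/5+\iota})=o(\rho^2N^{-\iota})$.

Until the third condition above fails, each increment of $f$ thus has conditional mean at least $c\rho^2N^{-\iota}$, second moment at most $C\rho^2$, and size at most $CN^\iota$. Take $\lambda=c'N^{-\iota}$ with $c'$ small. The expectation of $e^{-\lambda\Delta_k}$ on the good event is at most

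$$
\exp(-ckN^{-11/10-2\iota})\le\exp(-cN^{0.08}).
$$

Interpolate with $\mathbb Ee^{-\Delta_k}=1$ by Hölder's inequality, and use Cauchy–Schwarz on the bad event. This proves (A.10).

*Step 3.* Apply invariance of $\nu_N$ to $|u|^{2j}$. Since $|S|\le CN^2$, $\epsilon N^4\le1$ and $u\cdot\nabla\log\pi\le C-c|u|^2$, Taylor's formula gives

$$
\mathbb E\big[|u|^{2j-2}(c|u|^2-u\cdot g)\big]\le C_j.\tag{A.11}
$$

In particular $\mathbb E|u|^{2j}\le C_jN^{4j}$. So $\mathbb P(|u|>N^3)$ is smaller than any power of $1/N$, and all events of such small probability may be ignored in (A.11).

For fixed $\theta$, Jensen's inequality and (A.9) give $E_{\theta_0}e^{u\cdot g}\le1$. Under the conditions of (A.10), they give $E_{\theta_0}e^{u\cdot g/2}\le e^{-cN^\iota}$. The Gaussian noise in (2.1) bounds the density of $\nu_N$ by $\epsilon^{-p/2}\le N^C$, for every $y$. Apply Markov's inequality and integrate over $|u|\le N^3$. Outside an event that can be ignored, we obtain

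$$
u\cdot g\le\log^2N,\qquad\text{and}\qquad u\cdot g\le-N^{\iota/2}\ \text{ if }|u|\le N^\iota,\ \theta\notin\mathcal C.
$$

Now (A.11) with $j=2$ gives the fourth moment bound. With $j=1$ it gives

$$
N^{\iota/2}\,\mathbb P(|u|\le N^\iota,\ \theta\notin\mathcal C)\le C\log^2N.
$$

The fourth moment controls $\mathbb P(|u|>N^\iota)$. ∎

### A.5 Proof of Theorem 3.1

*Part (i).* Here $\mathcal R=\{0\}$, so $|u|\le CN^{-1/20}$ on $\mathcal C$. Lemma A.7 and Cauchy–Schwarz give $\mathbb E\int|u|^2d\nu_N\to0$. Lemma A.6 gives $\int|u|^2d\pi_N^*\to0$ in probability. The triangle inequality finishes the proof.

*Parts (ii) and (iii).* We proceed in four steps.

*Step 1: an admissible path.* In (ii), let $\theta^*$ be metastable. On the segment from $\theta_0$ to $\theta^*$, the affine function $\chi$ is positive and $\alpha=\alpha(\theta_0)<1$. A neighborhood of the segment in the ridge is therefore admissible for a small interval $J$.

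In (iii), the three stars make the $c_j$ dependent. Follow a ray in the ridge from $\theta_0$ to the last point at which $q$ is a maximizer. Such a ray exists by the proof of Proposition 3.1. Both $\chi$ and the triangle coefficient $\theta_\triangle$ are constant along it, where $\theta_\triangle=0$ if the triangle is absent. Constant graphons give $2s_a(d)+\theta_\triangle(\sigma d)^3\le I(d)$. Since $|\theta_\triangle|\le2$ and $I(d)\ge2\sigma^2d^2$,

$$
s_a(d)\le\tfrac12\{1+\max(q,1-q)\}\,I(d).
$$

A neighborhood of this segment is thus admissible with $J$ full. Choose $\theta^*$ in that neighborhood, slightly beyond the endpoint.

In either case, let $\mathcal A$ be the closed $3r$-neighborhood in $\mathcal R$ of the segment from $0$ to $\theta^*-\theta_0$, with $r$ small. Lemma A.5 applies for the stated range of $T_N$. Let $U$ be the ball of radius $r$ about $\theta^*$, and $U'$ the ball of radius $2r$.

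*Step 2: the posterior excludes $U'$.* We have $S_j(y)/n\to q^{e_j}$ in probability. Hence

$$
\frac1n\log\frac{P_{\theta^*}(y)}{P_{\theta_0}(y)}\to\mathcal F_{\theta^*}(q)-\max\mathcal F_{\theta^*}<0 .
$$

The function $n^{-1}\log P_\theta(y)$ is uniformly Lipschitz in $\theta$. So the likelihood ratio is at most $e^{-cN^2}$ on $U'$ if $r$ is small, and at least $c$ within distance $N^{-2}$ of $\theta_0$. Thus $\pi_N^*(U')\le e^{-cN^2}$ with probability tending to one.

*Step 3: SGLD reaches $U$.* By Markov's inequality, we may discard data of probability $o(1)$ and assume that $y\in\mathcal G_M$ and $\int_{\mathcal C'}R\,d\theta\le e^{-\sqrt N/2}$. We claim that

$$
\mathbb P\big(\theta^{(\lceil1/\epsilon\rceil)}\in U\mid y,\theta^{(0)}\big)\ge c\quad\text{if }\theta^{(0)}\in\mathcal C,\ |z_3^{(0)}|\le r.\tag{A.12}
$$

Stop the chain when it leaves $\mathcal C'$. Define a second law $\mathbb Q$ by shifting the Gaussian noise, before stopping, so as to cancel the mean ridge drift $\frac\epsilon2(g+\nabla\log\pi)_3$. Under either law, (A.6) and Taylor's formula bound the conditional mean increments of $|z_1|^{2j}$ and $|z_2|^{2j}$ by

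$$
\begin{aligned}
&N^2\epsilon\,\{C_j-c|z_1|^{2j}+C_j|z_1|^{2j-2}R\},\\
&N\epsilon\,\{C_jN^{4j/5}-c|z_2|^{2j}+C_j|z_2|^{2j-2}R\},
\end{aligned}
$$

respectively. The terms in $R$ are negligible. Indeed, every iterate after the initial one has density at most $N^C$, and at the initial one we use $R\le CN^2$ and $\epsilon N^4\le1/N$.

Sum these bounds up to the stopping time. For every $j>20$, the probability of leaving through $z_1$ or $z_2$ within $\lceil1/\epsilon\rceil$ steps is at most $2\cdot4^{-j}+o(1)$. It therefore tends to zero. The first bound with $j=2$ also gives

$$
\epsilon\,\mathbb E\sum_t|z_1^{(t)}|^4\le C+CN^{-2}|z_1^{(0)}|^4\le C,\tag{A.13}
$$

where the sum runs over the steps before stopping. By (A.6),

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac\epsilon8\,\mathbb E_{\mathbb Q}\sum_t|(g+\nabla\log\pi)_3|^2\le C .
$$

Under $\mathbb Q$, the coordinate $z_3$ is a Brownian motion sampled at spacing $\epsilon$, plus a martingale of total variance $O(\epsilon N^4)=o(1)$. With probability bounded below, it stays within $r/2$ of the straight path from $z_3^{(0)}$ to $\theta^*-\theta_0$, and the chain is not stopped. The chain then ends in $U$, because $|u_1|+|u_2|=o(1)$ on $\mathcal C'$. The inequality

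$$
\mathbb Q(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2
$$

now proves (A.12).

*Step 4: conclusion.* By Lemma A.6, $\pi_N^*(\mathcal C\cap\{|u|\le r/2\})\ge c_1$ on $\mathcal G_M$. Together with (A.12), this proves the claim about SGLD started from the posterior.

Let $d=d_P(\nu_N,\pi_N^*)$, and suppose that $d<\min(r,c_1)/2$. Then $\nu_N(|u|\le r)\ge c_1/2$. By Lemma A.7, $\nu_N(\mathcal C\cap\{|u|\le r\})\ge c_1/4$, except for data of probability $o(1)$. Invariance and (A.12) give $\nu_N(U)\ge c$. But $\nu_N(U)\le\pi_N^*(U')+d$, so $d\ge c-o(1)$. Since $M$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 3.2

Use $\theta^*$ and $U$ from the preceding proof, and work on $\mathcal G_M$. By Lemma A.6, the posterior covariance of $z$ has eigenvalues in $[c,C]$. Let $A_1$ and $A_2$ be balls of radius $r/2$ in the $z$ coordinates, centered at $0$ and $(0,0,\theta^*-\theta_0)$. The joint density of the current point and the proposal is at least $c$ on $A_1\times A_2$, and $A_2$ lies in $U$.

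For a proposal in $A_2$, the prefactor in (A.8) is bounded. By Lemma A.4, the probability that $y\in\mathcal G_M$ and some relevant standardized density of $Y_k$ exceeds $M'$ in absolute value is at most $Ce^{-cM'}+o(1)$. Take $M'$ large, and apply Fubini's theorem and Markov's inequality. Except for data of arbitrarily small probability, these densities are then bounded by $M'$ with conditional probability at least $1/2$, averaged over $A_2$.

On that event, (A.1) bounds $|(\theta'-\theta)\cdot(S(y)-S(Y_k))|$ by a constant. The acceptance probability is therefore bounded below, and one step from $\pi_N^*$ lands in $U$ with probability at least $c$.

If an invariant law $\nu$ is at total variation distance $d$ from $\pi_N^*$, then $c-d\le\nu(U)\le\pi_N^*(U)+d$. Hence $d\ge c/2-o(1)$. ∎

### A.7 Proof of Theorem 4.1

On the ridge, $\alpha=\gamma=0$ and $\chi=1$. Every ball $\mathcal A\subset\mathcal R$ is therefore admissible for a small $J$, and Lemma A.5 applies. On $\mathcal C'$, we have $\alpha,\gamma=o(1)$. Up to errors of the type collected in $R$, we also have $m_\wedge(k),m_\triangle(k)=o(1/N)$. Independence of the data gives $\tau_F(y)=O_P(N^{-v(F)/2})$.

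Return to the expansion in Lemma A.3, with $F=K_{1,3}$ or $v(F)\ge5$.

- A term of cost one can yield $K_2$ only through a single piece with a single free vertex. Its coefficient then contains $\alpha$ or $\gamma$. So all terms of cost one have mean $o(\varkappa^2)$.
- A term of cost two has mean $o(\varkappa^2)$ unless it yields the empty graph. That requires every vertex of $F$ outside $e$ to coincide with a free vertex, which is impossible if $v(F)\ge5$. For $K_{1,3}$, these terms total $(a_3+o(1))/N^2$ per edge.

Downward induction gives $m_F(k)=o(\varkappa^2)$ for $v(F)\ge5$. It follows that

$$
N^2m_{K_{1,3}}(k)=e^{-3k/n}\xi_N+(1-e^{-3k/n})\,a_3(\theta)+o(1+|z_1|^2).
$$

By (A.1), for unit vectors $v\in\mathcal R$,

$$
v\cdot g=w_N\,a_3(v)\{\xi_N-a_3(u_3)\}/6+o(1+|z_1|^2)+O(R).
$$

The main term is the gradient of the exponent in (4.1), and it is affine in $u_3$.

The exit estimate and (A.13) hold on every fixed time horizon. They show that the accumulated error tends to zero, and that $u_1,u_2\to0$. The martingale due to the auxiliary networks has variance $O(\epsilon N^4)\to0$. Drive $\Theta$ by the Brownian motion that generates the ridge component of the noise in (2.1). Gronwall's inequality gives convergence up to the exit from $\mathcal A$. Since $\xi_N=O_P(1)$, letting the radius of $\mathcal A$ grow completes the proof. ∎
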